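# The Price of Overhearing in Cache-Enabled Broadcast Packet Erasure Channels with State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** State feedback speeds up coded caching over a broadcast packet erasure channel because users overhear packets meant for others. We study how much listening this requires. There are $K$ users with independent erasures of equal probability, caches of $M$ files, and distinct requests among $N\ge K$ files. The server chooses who listens in each slot, using past feedback but not the file contents. When at most $m$ users may listen per slot, we find the exact minimum delivery time under decentralized placement and under the best uncoded placement. Without caches we find the whole capacity region, and its sum capacity is that of $m$ users, however large $K$ is. The converse places the users in a random order and weights each genie-aided bound by a log-convex function of the user's position. We also consider users who receive on average at most $\ell(1-M/N)$ files' worth of packets, $\ell\ge1$. The minimum delivery time over all placements, coded or not, is then within universal constant factors of $T_{\rm FB}+e^{-\ell}T_{\rm noFB}$. Here $T_{\rm FB}$ and $T_{\rm noFB}$ are the delivery times with and without feedback found by Ghorbel, Kobayashi and Yang.

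## I. Introduction

Coded caching [3], [4] lets one packet serve several users with different requests, since each user can cancel the unwanted parts with its cache. On a broadcast packet erasure channel (BPEC) with state feedback, packets received by unintended users provide the same kind of side information [5], [6]. Ghorbel, Kobayashi and Yang [1], [2] combined the two effects and found the optimal delivery time under decentralized placement. Their scheme treats a cached packet and an overheard packet alike. For a receiver, however, the two have different costs. The cache is filled in advance, whereas overhearing requires the receiver to stay awake and acknowledge other users' traffic. In [1], all $K$ users do so throughout the delivery phase.

This work asks how far that requirement can be relaxed. One simple approach is to wake $m$ users at a time and run an $m$-user scheme among them. A server could also follow the feedback and change the listeners in every slot, so that packets overheard in one group are exploited in many others. The converse of [1] does not exclude a gain from doing so. Our contributions, all for i.i.d. erasures and distinct requests, are the following.

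1. With at most $m$ listeners per slot and decentralized placement, time sharing among $m$-user schemes is exactly optimal. The same holds for the best uncoded placement, and for the whole rate region when there are no caches. For $m=K$ we recover the delivery time of [1].
2. With an average listening budget, we characterize the tradeoff between memory, listening and delivery time within universal constants, allowing arbitrary placement. The gain from feedback grows exponentially with the budget until it saturates.

Among related works, the capacity results of [1], [2], [5], [6] have every user listening in every slot. So do those on caching with delayed channel state information [13]. Maddah-Ali and Tse [7] limit the number of transmit antennas rather than the number of listeners, and in that setting additional users do help: two antennas give $4/3$ degrees of freedom with two users and $3/2$ with three. The energy cost of overhearing has been studied for multi-hop network coding [9]. The closest information-theoretic notion is the locality of an index code. Natarajan, Krishnan and Lalitha [8] determine the optimal rate at locality one, and the full tradeoff for a directed 3-cycle, on a noiseless link. Our average budget is an analogue of locality for a channel on which listening also creates side information. We know of no earlier capacity result for the $K$-user BPEC with feedback under either listening constraint.

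Section II gives the model and the results. Sections III and IV contain the converse and achievability proofs, Section V gives numerical examples, and Section VI concludes. We write $[k]=\{1,\dots,k\}$, $J+k=J\cup\{k\}$, $X^n=(X_1,\dots,X_n)$ and $X_J=(X_j)_{j\in J}$. Entropies are measured in packets.

## II. System Model and Main Results

### A. System model and definitions

A server holds $N\ge K\ge2$ independent files $W_1,\dots,W_N$. Each consists of $F$ independent uniform packets from $\mathbb F_q$, with $q>K$ as in [1]. Each user has a cache of $MF$ packets, and $p=M/N\in[0,1)$. The erasure probability is $\delta\in(0,1)$. We set
$$\varphi_i=1-\delta^i\quad(i\ge0),\qquad w_i=1/\varphi_i\quad(i\ge1).$$

All parties share a random variable $Q$ that is independent of the files. A scheme of length $n$ works as follows.

- Before the demands are known, user $k$ stores a function $Z_k$ of the library and $Q$. The users then announce distinct demands $d_1,\dots,d_K$.
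- In slot $t$ the server knows the history $\Omega_t=(Q,S^{t-1})$. It selects an *audience* $A_t\subseteq[K]$ as a function of the demands and $\Omega_t$. It sends a packet $X_t$, which is a function of the demands, $\Omega_t$ and the library.
- Each user in $A_t$ receives $X_t$ with probability $1-\delta$, independently of everything else. The state $S_t\subseteq A_t$ is the set of users who receive it. The output $Y_{k,t}$ equals $X_t$ if $k\in S_t$, and is an erasure otherwise.
- User $k$ decodes $W_{d_k}$ from $(Y_k^n,Z_k,S^n,Q)$.

As in [1], control information is free. The audience may not depend on the file contents, so the schedule carries no data.

A delivery time $T$ is achievable if there are schemes with $n\le TF+o(F)$ whose error probability vanishes as $F\to\infty$, for every vector of distinct demands. The minimum delivery time is the infimum of such $T$.

We impose one of two constraints. The *peak constraint*, with $1\le m\le K$, is
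$$|A_t|\le m\quad\text{for all }t. \tag{1}$$
The *average constraint*, with $\ell\ge1$, is
$$(1-\delta)\sum_{t=1}^n\mathbb E|A_t|\le \ell K(1-p)F+o(F). \tag{2}$$
The left side of (2) is the expected total number of packets received. Thus $\ell$ compares what a user receives with the $(1-p)F$ packets that it needs.

### B. Decentralized cache placement

A placement is *uncoded* if each cache holds a set of library packets selected by $Q$. We then write $W_{i|C}$ for the packets of $W_i$ cached by exactly the users in $C$.

In decentralized placement [4], the users independently cache uniformly random sets of $pF$ packets of each file. With high probability, $W_{i|C}$ has $p^{|C|}(1-p)^{K-|C|}F+o(F)$ packets. Without a listening constraint, the delivery times given in [1] with and without feedback are
$$T_{\rm FB}=\sum_{k=1}^K(1-p)^kw_k,\qquad T_{\rm noFB}=(1-p)w_1\kappa,\qquad\text{where }\kappa=\sum_{k=1}^K(1-p)^{k-1}. \tag{3}$$
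Note that $1\le\kappa\le\min\{K,1/p\}$.

### C. Main results

For a given $m$, define
$$c_j=\frac1m\sum_{i=1}^{m-j+1}\frac{\binom{m-i}{j-1}}{\binom{m-1}{j-1}}\,w_i\quad(1\le j\le m),\qquad c_j=c_m=\frac{w_1}{m}\quad(j>m). \tag{4}$$

**Theorem 1.** *Under the peak constraint (1) and decentralized placement, the minimum delivery time for distinct demands is*
$$T_m=K\sum_{j=1}^K\binom{K-1}{j-1}p^{j-1}(1-p)^{K-j+1}c_j. \tag{5}$$
*Over all uncoded placements, the minimum is $(K-b)c_{b+1}$ when $b=Kp$ is an integer. It is the linear interpolation of these values, for $b=0,\dots,K$, otherwise.*

For the next result there are no caches, and user $k$ requests its own file of $nR_k$ packets.

**Theorem 2.** *Under (1) with $M=0$, the capacity region is the set of nonnegative rate tuples such that*
$$\sum_{k\le a}w_kR_{\pi_k}+\frac{w_{a+1}+\dots+w_m}{m-a}\sum_{k>a}R_{\pi_k}\le1 \tag{6}$$
*for every $a\in\{0,\dots,m-1\}$ and every permutation $\pi$ of $[K]$. In particular, the sum capacity is $m/(w_1+\dots+w_m)$ for every $K\ge m$.*

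**Theorem 3.** *Let $T^\star(\ell)$ be the minimum delivery time for distinct demands under the average constraint (2), over all placements, coded or not. Then*
$$\max\Big\{\tfrac14T_{\rm FB},\;e^{-\ell-4}\,T_{\rm noFB}\Big\}\le T^\star(\ell)\le27\,T_{\rm FB}+e^{8-\ell}\,T_{\rm noFB}. \tag{7}$$
*The upper bound is achievable with decentralized placement. For that placement and $\ell=1$, the minimum delivery time is exactly $T_{\rm noFB}$.*

We make three remarks. First, (5) reduces to $T_{\rm FB}$ for $m=K$. For $m=2$ it reads
$$T_2=\tfrac K2(1-p)\big[w_1+(1-p)^{K-1}w_2\big].$$

Second, inserting (1) directly into the converse of [1] gives only
$$T\ge\sum_{k=1}^K(1-p)^k\,w_{\min\{k,m\}}. \tag{8}$$
For $M=0$, the ratio of (5) to this bound tends to $1+\frac12+\dots+\frac1m$ as $K\to\infty$ and $\delta\to1$.

Third, (7) shows that reducing $T_{\rm noFB}$ by a factor $\Gamma$ requires $\ell\ge\ln\Gamma-4$, whatever the placement. Conversely, $\ell=8+\ln(T_{\rm noFB}/T_{\rm FB})$ suffices to come within a factor $28$ of $T_{\rm FB}$. The constants in (7) have not been optimized.

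## III. Optimality of the Delivery Phase

The converses rest on two lemmas. The first is the genie-aided bound of [1], written slot by slot so that the audience stays visible. The second tells us how to weight these bounds.

Relabel the files so that $d_k=k$. Let $V$ be any function of the library and $Q$. Write $H_t$ and $I_t$ for entropy and mutual information given the realized value of $\Omega_t$. These are functions of $\Omega_t$, as is $A_t$. For $k\notin J$, define
$$g_t(J)=H_t(X_t\mid V,W_J,Z_J,Y_J^{t-1}),\qquad h_t(k)=H_t(X_t\mid V,Z_k,Y_k^{t-1}),$$
$$x_t(k,J)=I_t(W_k;X_t\mid V,W_J,Z_{J+k},Y_{J+k}^{t-1}).$$
Since conditioning reduces entropy, $g_t$ is a nonincreasing set function with values in $[0,1]$, and
$$0\le x_t(k,J)\le\min\{g_t(J),h_t(k)\}-g_t(J+k). \tag{9}$$

**Lemma 1.** *For every reliable scheme and all $k\notin J$,*
$$H(W_k\mid V,W_J,Z_{J+k},Q)\le\sum_{t=1}^n\mathbb E\big[\varphi_{|A_t\cap(J+k)|}\,x_t(k,J)\big]+o(F). \tag{10}$$

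*Proof.* Let $U,U'$ be functions of the library and $Q$, and let $B\subseteq[K]$. Given $\Omega_t$, the state $S_t$ is independent of the library, and it meets $B$ with probability $\varphi_{|A_t\cap B|}$. The outputs $Y_{B,t}$ reveal $X_t$ in that event and nothing otherwise. The chain rule therefore gives
$$I(U;Y_B^n,S^n\mid U',Q)=\sum_t\mathbb E\big[\varphi_{|A_t\cap B|}\,I_t(U;X_t\mid U',Y_B^{t-1})\big]. \tag{11}$$
Take $U=W_k$, $U'=(V,W_J,Z_{J+k})$ and $B=J+k$, and apply Fano's inequality. ∎

For $0\le a<m$, put $s=m-a$ and define
$$\lambda_a(\rho)=\sum_{r=0}^\infty\frac{\delta^{ra}}{\big(1+(\delta^{-r}-1)\rho\big)^{s+1}},\qquad0<\rho\le1.$$
Let $e_i(\rho)=s\binom{s-1}{i-1}\rho^{i-1}(1-\rho)^{s-i}$. This is the density of the $i$th smallest of $s$ independent uniform variables on $[0,1]$.

**Lemma 2.** *We have*
$$\int_0^1\lambda_a(\rho)\,e_i(\rho)\,d\rho=w_{a+i},\qquad1\le i\le s. \tag{12}$$
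*Moreover, let $\mathcal U$ be a finite set, let $A\subseteq\mathcal U$ have size $s$, and let $g$ be a nonnegative nonincreasing function on the subsets of $\mathcal U$. Draw $\rho_k$, $k\in\mathcal U$, independently and uniformly from $[0,1]$, and let $J_k=\{l\in\mathcal U:\rho_l<\rho_k\}$. Then*
$$\mathbb E\sum_{k\in\mathcal U}\lambda_a(\rho_k)\,\varphi_{a+|A\cap(J_k+k)|}\,\big[g(J_k)-g(J_k+k)\big]\le g(\emptyset). \tag{13}$$

*Proof.* See Appendix A. ∎

By (12), the $i$th listener in the random order receives, on average, the weight that it would have in the $m$-user converse. This holds for every audience at once. Inequality (13) says that the terms of the sleeping users cannot raise the total.

### A. Converse of Theorem 1

We may assume $|A_t|=m$, since additional listeners can be ignored. Fix an uncoded placement and let $f_{i,C}$ be the expected size of $W_{i|C}$ divided by $F$. Take
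$$V=(V_1,\dots,V_K),\qquad V_k=(W_{k|C}:\ k\notin C,\ |C|\ge m).$$
We bound the subfiles outside $V$ and those inside $V$ separately.

*Subfiles cached by fewer than $m$ users.* Draw $\rho_1,\dots,\rho_K$ as in Lemma 2, independently of the scheme. Apply (10) with $J=J_k$, multiply by $\lambda_0(\rho_k)$, sum over $k$, and take expectations. The error term remains $o(F)$, because $\sum_ie_i=m$ and (12) make $\lambda_0$ integrable.

The left side of (10) is $F\sum f_{k,C}$, where the sum is over the sets $C$ with $|C|<m$ that avoid $J_k+k$. Given $\rho_k=\rho$, a set $C\not\ni k$ avoids $J_k$ with probability $(1-\rho)^{|C|}$. For $j\le m$, the binomial theorem gives
$$(1-\rho)^{j-1}=\frac1m\sum_{i=1}^{m-j+1}\frac{\binom{m-i}{j-1}}{\binom{m-1}{j-1}}\,e_i(\rho).$$
Hence, by (12),
$$\int_0^1\lambda_0(\rho)(1-\rho)^{j-1}d\rho=c_j,\qquad j\le m. \tag{14}$$

For the right side, fix $t$ and $\Omega_t$. Define $\tilde g(J)=1$ if $J\cap A_t=\emptyset$, and $\tilde g(J)=g_t(J)$ otherwise. This function is nonincreasing. Let $k^*$ be the first member of $A_t$ in the random order. There are three kinds of terms.

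- A user before $k^*$ has coefficient $\varphi_0=0$.
- For a user $k$ after $k^*$, (9) gives $x_t(k,J_k)\le\tilde g(J_k)-\tilde g(J_k+k)$.
- For $k=k^*$, (9) gives $x_t(k,J_k)\le\tilde g(J_k)-\tilde g(J_k+k)-(1-h_t(k))$.

The index $k^*$ is uniform on $A_t$ and independent of $\rho_{k^*}$. Also $\mathbb E[\lambda_0(\rho_{k^*})\varphi_1]=1$ by (12). Applying (13) to $\tilde g$, we find that the slot contributes at most
$$1-\frac1m\sum_{k\in A_t}\big(1-h_t(k)\big)=\frac1m\sum_{k\in A_t}h_t(k).$$
We have shown that
$$F\sum_k\ \sum_{C\not\ni k,\ |C|<m}c_{|C|+1}f_{k,C}\le\sum_t\mathbb E\Big[\frac1m\sum_{k\in A_t}h_t(k)\Big]+o(F). \tag{15}$$

*Subfiles cached by at least $m$ users.* User $k$ decodes $V_k$. By Fano's inequality and (11) with $U=V$, $U'=Z_k$, $B=\{k\}$,
$$H(V_k\mid Z_k,Q)\le(1-\delta)\sum_t\mathbb E\big[\mathbf 1\{k\in A_t\}(1-h_t(k))\big]+o(F).$$
Multiplying by $c_m=1/(m(1-\delta))$ and summing over $k$ gives
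$$F\sum_k\ \sum_{C\not\ni k,\ |C|\ge m}c_{|C|+1}f_{k,C}\le\sum_t\mathbb E\Big[1-\frac1m\sum_{k\in A_t}h_t(k)\Big]+o(F). \tag{16}$$

The terms $h_t(k)$ cancel when we add (15) and (16). Restoring the original file labels,
$$n\ge F\sum_k\sum_{C\not\ni k}c_{|C|+1}f_{d_k,C}-o(F). \tag{17}$$
For decentralized placement, this is the lower bound (5).

For a general uncoded placement, we average (17) over the demands, as in [10], [11]. The result is $n/F\ge\mathbb E[(K-\beta)c_{\beta+1}]-o(1)$, where $\beta$ is the number of caches holding a uniformly chosen library packet. The memory constraint gives $\mathbb E\beta\le Kp$.

The integral in (14) is convex and decreasing in $j$ for all $j\ge1$, and $c_j$ is the maximum of that integral and $c_m$. So $c_j$ is convex and nonincreasing. The same is true of $(K-b)c_{b+1}$, as a product of nonnegative, nonincreasing, convex sequences. Jensen's inequality completes the converse. ∎

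### B. Converse of Theorem 2

Take $V$ and the caches to be constant, and let $\pi$ be the identity. The left side of (10) is now $nR_k$, and the error term is $o(n)$.

For $k\le a$, use $J=[k-1]$ with weight $w_k$. Since $w_k\varphi_{|A_t\cap[k]|}\le1$, these users contribute at most $g_t(\emptyset)-g_t([a])$ in slot $t$.

Order the set $\mathcal U=[K]\setminus[a]$ at random as in Lemma 2. For $k\in\mathcal U$, use $J=[a]\cup J_k$ with weight $\lambda_a(\rho_k)$. In slot $t$, choose $A\subseteq A_t\cap\mathcal U$ of size $m-a$, without reference to the random order. Exactly $a$ listeners lie outside $A$, so
$$|A_t\cap(J+k)|\le a+|A\cap(J_k+k)|.$$
By (9) and (13), applied to $g_t([a]\cup\,\cdot\,)$, these users contribute at most $g_t([a])$.

Each slot thus contributes at most $g_t(\emptyset)\le1$. Since $\sum_ie_i=m-a$, (12) gives $\mathbb E\lambda_a(\rho_k)=(w_{a+1}+\dots+w_m)/(m-a)$. This proves (6). ∎

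### C. Converse of Theorem 3

Here the audiences can have any size, so we need a weighting that works for all sizes together.

**Lemma 3.** *Let $\sigma_k$, $k\in A$, be independent exponential variables of mean one, and let $\nu(\sigma)=|\{k\in A:\sigma_k\le\sigma\}|$. For every $\alpha>0$,*
$$\mathbb E\sup_{\sigma\ge0}\frac{\nu(\sigma)}{\sigma+\alpha}\le|A|+\frac1\alpha .$$

*Proof.* See Appendix B. ∎

Let the placement be arbitrary and take $V$ constant. We average (10) over all vectors of distinct demands, and bound its left side by a cut-set argument of the kind used in [3], [12].

Let $|J|=i$ and fix the demands of the users in $J$. Given their files, $Z_{J+k}$ and $Q$, the other $N-i$ files have joint entropy at least $(N-i)F-(i+1)MF$. The demand $d_k$ is uniform over these $N-i\le N$ files. The averaged left side of (10) is therefore at least
$$(1-p)(1-i\theta)^+F,\qquad\theta=\frac{M+1}{N-M}. \tag{18}$$
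Since $(M+1)/(N+1)\le p+1/K\le2/\kappa$, we also have
$$1+\frac1\theta=\frac{N+1}{M+1}\ge\frac\kappa2. \tag{19}$$

*The first term of the lower bound.* Using $J=[k-1]$ with weight $w_k$, and telescoping (9), gives
$$T\ge(1-p)\sum_{k=1}^Kw_k\big(1-(k-1)\theta\big)^+. \tag{20}$$
For every $k\le K$,
$$\sum_{i=0}^{k-1}(1-i\theta)^+\ge\tfrac12\min\Big\{k,\,1+\frac1\theta\Big\}\ge\tfrac14\min\{k,\kappa\}\ge\tfrac14\sum_{i=0}^{k-1}(1-p)^i.$$
The first inequality follows by summing an arithmetic progression if $k\le1+1/\theta$, and from the trapezoid rule for a convex function otherwise. The weights $w_k$ are positive and decreasing, so summation by parts yields $T\ge T_{\rm FB}/4$.

*The second term.* The term $k=1$ of (20) gives $T\ge T_{\rm noFB}/\kappa$, which is enough if $\kappa<4$. Assume $\kappa\ge4$.

Give the users independent exponential times $\sigma_k$ of mean one. Use $J_k=\{l:\sigma_l<\sigma_k\}$ with weight $1/(\sigma_k+\alpha)$, and put $\mu=1+(K-1)\theta$. Given $\sigma_k=\sigma$, the mean of $|J_k|$ is at most $(K-1)\sigma$. By (18) and Jensen's inequality, the weighted left sides sum to at least $K(1-p)F$ times
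$$\int_0^\infty\frac{e^{-\sigma}\big(1-(K-1)\theta\sigma\big)^+}{\sigma+\alpha}\,d\sigma\ \ge\ \int_0^{1/\mu}\frac{1-\mu\sigma}{\sigma+\alpha}\,d\sigma\ \ge\ \ln\frac1{\mu\alpha}-1.$$

On the right side, $\varphi_i\le(1-\delta)i$, and $\sum_kx_t(k,J_k)\le1$ by (9). By Lemma 3, slot $t$ contributes at most $(1-\delta)(|A_t|+1/\alpha)$. Using (2) and letting $F\to\infty$,
$$\ln\frac1{\mu\alpha}-1\le\ell+\frac{(1-\delta)T}{\alpha K(1-p)}.$$
The choice $\alpha=(1-\delta)T/(K(1-p))$ gives $T\ge e^{-\ell-2}(1-p)w_1K/\mu$.

By (19) and $\kappa\ge4$, we have $\theta\le4/\kappa$. Hence $\mu/K\le1/K+\theta\le5/\kappa$. As $5<e^2$, it follows that $T\ge e^{-\ell-4}T_{\rm noFB}$.

*Decentralized placement with $\ell=1$.* With $J=\emptyset$, (9) and (10) give
$$(1-p)F\le(1-\delta)\sum_t\mathbb E\big[\mathbf 1\{k\in A_t\}\big(1-g_t(\{k\})\big)\big]+o(F).$$
Summing over $k$ and comparing with (2) shows that $\sum_t\mathbb E\sum_{k\in A_t}g_t(\{k\})=o(F)$.

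Now sum (10) over $k$ with $J=[k-1]$ and unit weights. The left sides total $(1-p)\kappa F$. In slot $t$, the right sides total at most $1-\delta$ times
$$\sum_k|A_t\cap[k]|\,x_t(k,[k-1])\le\sum_{i\in A_t}g_t([i-1])\le1+\sum_{i\in A_t}g_t(\{i\}).$$
The last step holds because, for every listener $i$ but the first, $[i-1]$ contains the preceding listener. Thus $(1-p)\kappa F\le(1-\delta)n+o(F)$, that is, $T\ge T_{\rm noFB}$. ∎

## IV. Achievability

An *order-$j$ load of size $x$* consists of one message for each set of $j$ users, wanted by all users in that set. Each message has $xF/\binom{K-1}{j-1}+o(F)$ packets. Up to $o(F)$, each user then wants $xF$ packets, and there are $KxF/j$ packets in all.

Under decentralized placement, it suffices to deliver $\sum_{k\in J}W_{d_k|J\setminus\{k\}}$ to each set $J$, padding with zeros where necessary [4]. These messages form order-$j$ loads of sizes
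$$x_j=\binom{K-1}{j-1}p^{j-1}(1-p)^{K-j+1},\qquad j\in[K]. \tag{21}$$

### A. The GGT algorithm in groups of $m$ users

We use two known facts about the algorithm of Gatzianas, Georgiadis and Tassiulas (GGT) [5] and of Wang [6]. Both concern the $m$-user BPEC with i.i.d. erasures, state feedback and $q>m$.

- **(F1)** Private rates $R_1\ge\dots\ge R_m$ are achievable if $\sum_kw_kR_k\le1$ [5], [6].
- **(F2)** Equal-sized messages for all $j$-subsets of the users can be delivered at sum rate $\binom mj\big/\sum_{i=1}^{m-j+1}\binom{m-i}{j-1}w_i$, which equals $1/(jc_j)$ [1, Lemma 3], [2, Theorem 3].

*Proof of achievability in Theorem 1.* Consider an order-$j$ load of size $x$ with $j\le m$. Split the message for each set $J$ equally among the groups of $m$ users that contain $J$. Each group now has equal-sized messages for all its $j$-subsets. Serve the groups in turn using (F2), with the group as the audience. This takes $KxFc_j+o(F)$ slots.

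For $j>m$, we split the subfiles before adding them. Divide $W_{d_k|J\setminus\{k\}}$ equally among the $m$-subsets of $J$ that contain $k$. For each $m$-subset of $J$, add the $m$ pieces assigned to it. Each of its users has cached all the pieces but its own. We obtain an order-$m$ load of the same size $x$, which takes $KxFc_m+o(F)$ slots.

Summing over the loads (21) gives (5). The centralized placement of [3] with parameter $b$ gives a single load of the same form, of order $b+1$ and size $1-b/K$. Its delivery time is $(K-b)c_{b+1}$, and memory sharing gives the interpolation. ∎

*Proof of achievability in Theorem 2.* We use a decomposition familiar from the $k$-support norm [14]. Let $R_1\ge\dots\ge R_K$ satisfy (6), and put $r_a=\sum_{k>a}R_k/(m-a)$. Let $a$ be the smallest index with $R_{a+1}\le r_a$. Such an index exists because $a=m-1$ qualifies. If $a\ge1$, minimality gives $R_a>r_{a-1}$, which rearranges to $R_a>r_a$.

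The vector $(R_k)_{k>a}$ has entries in $[0,r_a]$ and sum $(m-a)r_a$. It is therefore a convex combination of vectors that have $m-a$ entries equal to $r_a$ and all others zero. So the whole tuple is a convex combination of tuples that serve $m$ users at the nonincreasing rates $(R_1,\dots,R_a,r_a,\dots,r_a)$. Each of these satisfies (F1), by (6). Time sharing completes the proof. ∎

### B. Proposed delivery scheme for the average constraint

As in [5]–[7], we use overhearing to raise the order of a load. Ending such a sequence of phases early has been considered for multi-antenna channels [15]. Here we also choose how many users overhear at each order. Put $\varepsilon=1-\delta$. We use two operations on an order-$j$ load of size $x$, and omit $o(F)$ terms in describing their costs.

*Delivery.* Send random linear combinations of the message for $J$ to the audience $J$. This takes $w_1KxF/j$ slots in total, and each user receives $xF$ packets.

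*Promotion with $u$ helpers, $1\le u\le K-j$.* Divide the message for $J$ equally among the $u$-subsets of $[K]\setminus J$. Send each packet once, with its subset as the audience. This takes $KxF/j$ slots, and each user receives $u\varepsilon xF/j$ packets. A packet reaches $D\sim\mathrm{Bin}(u,\varepsilon)$ helpers. Packets with $D=0$ keep their order and are sent again.

For $d\ge1$ and each set $B$ of size $j+d$, pool the packets that were meant for some $J\subset B$ and were received by exactly $B\setminus J$. A user $k\in B$ wants the pooled packets with $k\in J$, and has received all the others. By symmetry and the law of large numbers, each user of $B$ lacks
$$\Pr(D=d)\,xF\Big/\binom{K-1}{j+d-1}+o(F)$$
packets of the pool. Form that many random linear combinations of the pool, with $o(F)$ to spare. With probability tending to one, they allow every user of $B$ to recover the pool. They are the new message for $B$. Promotion thus replaces the load by order-$(j+d)$ loads of sizes $x\Pr(D=d)$.

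*The scheme.* Fix $\Gamma\ge1$ and treat each initial load in (21) separately. Let $j_0$ be its order. Every resulting load of order $j<j^*=\min\{\Gamma j_0,K/2\}$ is promoted with
$$u=\min\Big\{K-j,\ \big\lceil\sqrt{jj_0}/\varepsilon\big\rceil\Big\} \tag{22}$$
helpers. Every load of order at least $j^*$ is delivered. The users decode in the reverse order of the promotions.

A packet is repeated a geometric number of times before its order increases, and the order increases fewer than $K$ times. All slot and listener counts are therefore within $o(F)$ of their nominal values with probability tending to one. The server stops and declares an error if these allowances are exceeded.

**Lemma 4.** *For $1\le\Gamma\le\kappa$, this scheme satisfies (2) with $\ell=\ln\Gamma+8$, and its delivery time is at most $26\,T_{\rm FB}+T_{\rm noFB}/\Gamma$.*

*Proof.* See Appendix C. ∎

*Proof of achievability in Theorem 3.* Delivering the loads (21) without promotion satisfies (2) with $\ell=1$. It takes time $w_1K\sum_jx_j/j=T_{\rm noFB}$. This settles the case $\ell=1$ and gives the upper bound in (7) for $\ell<8$.

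For $\ell\ge8$, apply Lemma 4 with $\Gamma=\min\{\kappa,e^{\ell-8}\}$, and use $T_{\rm noFB}/\kappa=(1-p)w_1\le T_{\rm FB}$. ∎

## V. Numerical Examples

The table evaluates (5) for $K=10$, $N=100$ and $\delta=0.6$, one of the settings considered in [1]. The last column is $T_{\rm FB}$.

| | $m=1$ | $m=2$ | $m=3$ | $m=5$ | $m=10$ |
|---|---|---|---|---|---|
| $M=0$ | 25.00 | 20.31 | 17.79 | 15.14 | 12.68 |
| $M=10$ | 22.50 | 13.97 | 11.71 | 9.84 | 8.07 |
| $M=30$ | 17.50 | 8.97 | 6.38 | 4.76 | 3.75 |

For $M=0$ and $m=2$, the bound (8) gives $16.56$, while the optimum is $20.31$. Five fixed pairs attain this optimum, so nothing is gained by changing partners. With caches, changing partners does help. For $M=10$, five fixed pairs served independently need $17.58$, against the optimum $13.97$. The saving comes from sending each subfile to a pair whose other member has cached it.

## VI. Conclusions

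We have studied the listening that state feedback requires in the cache-enabled BPEC with i.i.d. erasures and distinct demands. Under a peak limit of $m$ listeners, the order-$j$ rates of the $m$-user channel determine the optimal delivery time for any number of users, with decentralized or optimal uncoded placement. Additional users help only through their caches. Under an average limit $\ell$, the optimal delivery time over all placements is within constant factors of $T_{\rm FB}+e^{-\ell}T_{\rm noFB}$.

We have not determined the exact tradeoff under the average constraint. Coded placement under the peak constraint, unequal erasure probabilities and repeated demands are also left open.

## Appendix: Elements of Proofs

### A. Proof of Lemma 2

For $z\ge0$, the substitution $y=(1+z)\rho/(1+z\rho)$ gives
$$e_i(y)\,dy=(1+z)^i(1+z\rho)^{-s-1}e_i(\rho)\,d\rho.$$
Hence $\int_0^1(1+z\rho)^{-s-1}e_i(\rho)\,d\rho=(1+z)^{-i}$. Taking $1+z=\delta^{-r}$ and summing over $r$,
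$$\int_0^1\lambda_ae_i\,d\rho=\sum_{r\ge0}\delta^{r(a+i)}=w_{a+i}.$$
This proves (12).

Write $\lambda=\lambda_a$. The series and its derivative converge locally uniformly on $(0,1]$. Each term is positive, nonincreasing and log-convex, and these properties pass to sums. Thus $-\lambda'/\lambda$ is nonnegative and nonincreasing. Since $\lambda$ is monotone and integrable, $\rho\lambda(\rho)\to0$ as $\rho\to0$. If $a\ge1$, then $\lambda(0^+)=w_a$.

Let $J=J(\rho)=\{k:\rho_k\le\rho\}$. For $0\le i\le s$, define
$$P_i(\rho)=\binom si\rho^i(1-\rho)^{s-i},\qquad G_i(\rho)=\mathbb E\big[g(J)\ \big|\ |A\cap J|=i\big].$$
Under this conditioning, $J$ is the union of a uniform $i$-subset of $A$ and a set that contains each element of $\mathcal U\setminus A$ independently with probability $\rho$. So $G_i$ is nonincreasing in $\rho$, and $0\le G_i\le g(\emptyset)$. With $e_0=e_{s+1}=0$, we have
$$e_{i+1}=\frac{(s-i)P_i}{1-\rho},\qquad P_i'=e_i-e_{i+1}.$$

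Let $L$ be the left side of (13). Given $\rho_k=\rho$, the set $J_k$ is distributed as $J(\rho)$ conditioned on $k\notin J(\rho)$. Therefore
$$L=\int_0^1\frac{\lambda(\rho)}{1-\rho}\,\mathbb E\sum_{k\notin J}\varphi_{a+|A\cap(J+k)|}\big[g(J)-g(J+k)\big]\,d\rho.$$
Put $\Phi(J)=\varphi_{a+|A\cap J|}\,g(J)$ and $f(\rho)=\mathbb E\Phi(J)=\sum_i\varphi_{a+i}P_iG_i$. The summand above equals
$$\Phi(J)-\Phi(J+k)+g(J)\big[\varphi_{a+|A\cap(J+k)|}-\varphi_{a+|A\cap J|}\big].$$
Differentiating the polynomial $f$ gives the Margulis–Russo formula
$$f'(\rho)=\frac1{1-\rho}\,\mathbb E\sum_{k\notin J}\big[\Phi(J+k)-\Phi(J)\big].$$
It follows that
$$L=-\int_0^1\lambda f'\,d\rho+\sum_{i=0}^{s-1}(\varphi_{a+i+1}-\varphi_{a+i})\int_0^1\lambda\,e_{i+1}G_i\,d\rho.$$

Integrate the first term by parts and discard $-\lambda(1)f(1)\le0$. We get
$$L\le(\lambda f)(0^+)+\sum_{i=0}^s\int_0^1G_i\psi_i\,d\rho,\qquad\psi_i=\varphi_{a+i}\lambda'P_i+(\varphi_{a+i+1}-\varphi_{a+i})\lambda\,e_{i+1}. \tag{23}$$
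The integrals converge absolutely. Indeed, when $a+i\ge1$, the function $\lambda'P_i$ has constant sign, and integration by parts shows that its integral is finite.

We claim that every term of the sum in (23) with $a+i\ge1$ is nonpositive. For $i=s$ this holds because $\psi_s\le0$. For $i<s$, integration by parts and (12) give
$$\int_0^1\lambda'P_i\,d\rho=w_{a+i+1}-w_{a+i},$$
where the case $i=0$ uses $\lambda(0^+)=w_a$. Consequently
$$\int_0^1\psi_i\,d\rho=\varphi_{a+i}(w_{a+i+1}-w_{a+i})+(\varphi_{a+i+1}-\varphi_{a+i})w_{a+i+1}=0.$$
We can also write
$$\psi_i=\frac{\lambda P_i}{1-\rho}\Big[(s-i)(\varphi_{a+i+1}-\varphi_{a+i})-\varphi_{a+i}(1-\rho)\frac{-\lambda'}{\lambda}\Big].$$
The bracket is nondecreasing in $\rho$. So there is a point $\rho^*$ such that $\psi_i\le0$ before $\rho^*$ and $\psi_i\ge0$ after it. Since $G_i$ is nonincreasing,
$$\int_0^1G_i\psi_i\,d\rho=\int_0^1\big(G_i(\rho)-G_i(\rho^*)\big)\psi_i(\rho)\,d\rho\le0.$$
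This proves the claim.

If $a\ge1$, (23) now gives $L\le w_a\varphi_a\,g(\emptyset)=g(\emptyset)$. If $a=0$, then $f(\rho)=O(\rho)$ and the boundary term vanishes. Only the term $i=0$ remains, so $L\le g(\emptyset)\,\varphi_1\int_0^1\lambda e_1\,d\rho=g(\emptyset)$. ∎

### B. Proof of Lemma 3

Assume $A\ne\emptyset$, since the claim is trivial otherwise. Fix $y>0$ and let $\eta=y/(|A|+y)$. The counting process $\nu$ has intensity at most $|A|$, and
$$|A|(e^\eta-1)\le\frac{|A|\eta}{1-\eta}=y.$$
Hence $\exp(\eta\nu(\sigma)-y\sigma)$ is a nonnegative supermartingale that starts at $1$.

If $\nu(\sigma)\ge(|A|+y)(\sigma+\alpha)$ for some $\sigma$, this supermartingale reaches $e^{y\alpha}$. By Ville's maximal inequality, that event has probability at most $e^{-y\alpha}$. Integrating over $y>0$ proves the lemma. ∎

### C. Proof of Lemma 4

The load sizes evolve as $1-p$ times the law of a Markov chain $(j_i)$. By (21), $j_0-1\sim\mathrm{Bin}(K-1,p)$, so
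$$K\,\mathbb E[1/j_0]=K\int_0^1(1-p+py)^{K-1}dy=\kappa.$$
The increments are $\mathrm{Bin}(u_i,\varepsilon)$, where $u_i$ is given by (22) with $j=j_i$. A zero increment represents a retransmission. The chain stops at the first time $\tau$ with $j_\tau\ge j^*$, and $\mathbb E\tau<\infty$.

Put $\Delta_i=u_i\varepsilon$. By the costs of the two operations, the scheme satisfies (2) with $\ell=1+\Lambda$ and has delivery time $T$, where
$$\Lambda=\mathbb E\sum_{i<\tau}\frac{\Delta_i}{j_i},\qquad T=(1-p)K\,\mathbb E\Big[\sum_{i<\tau}\frac1{j_i}+\frac{w_1}{j_\tau}\Big]. \tag{24}$$

*A drift inequality.* Let $f$ have a convex nonincreasing derivative. For a step from order $j$, let $D\sim\mathrm{Bin}(u,\varepsilon)$, $D'\sim\mathrm{Bin}(u-1,\varepsilon)$ and $\Delta=u\varepsilon$. Both $1$ and $\mathbb ED'$ are at most $\sqrt{jj_0}$. Applying Jensen's inequality twice,
$$\mathbb E[f(j+D)-f(j)]\ge\mathbb E\Big[Df'\Big(j+\frac D2\Big)\Big]=\Delta\,\mathbb Ef'\Big(j+\frac{1+D'}2\Big)\ge\Delta f'\big(j+\sqrt{jj_0}\big). \tag{25}$$
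Take $f(y)=-2y^{-1/2}$, use $j+\sqrt{jj_0}\le2j$, and sum along the chain. This gives
$$\mathbb E\Big[\sum_{i<\tau}\Delta_i\,j_0^{1/2}j_i^{-3/2}\ \Big|\ j_0\Big]\le4\sqrt2. \tag{26}$$

*Listening.* Take $f=\ln$ in (25). Since $1/(j+\sqrt{jj_0})\ge1/j-j_0^{1/2}j^{-3/2}$, (26) yields
$$\Lambda\le\mathbb E\ln(j_\tau/j_0)+4\sqrt2.$$
To bound the overshoot, reveal the helpers' receptions one at a time. Once the order reaches $\lceil j^*\rceil$, at most $u-1$ helpers remain in that step. They add at most $\sqrt{j^*j_0}$ to the order on average. Thus, if $j_0<j^*$,
$$\mathbb E[j_\tau\mid j_0]\le\lceil j^*\rceil+\sqrt{j^*j_0}\le3\Gamma j_0.$$
If $j_0\ge j^*$, then $j_\tau=j_0$. By Jensen's inequality,
$$\Lambda\le\ln(3\Gamma)+4\sqrt2\le\ln\Gamma+7.$$

*Delivery time.* If the minimum in (22) is attained by its second entry, then $\Delta\ge\sqrt{jj_0}$. Otherwise $u=K-j>K/2$. In both cases,
$$\frac1j\le\frac1{j_0}\,\Delta\,j_0^{1/2}j^{-3/2}+\frac{2w_1}K\cdot\frac\Delta j.$$
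Also $1/j_\tau\le1/(\Gamma j_0)+2/K$. Substituting these bounds into (24) and using (26),
$$T\le(1-p)\big[6\kappa+w_1(2\ln\Gamma+16)\big]+T_{\rm noFB}/\Gamma. \tag{27}$$

It remains to compare the first term with $T_{\rm FB}$. From (3), $T_{\rm FB}\ge(1-p)\kappa$ and $T_{\rm FB}\ge(1-p)w_1$. Using $w_k\ge w_1/k$ and $p\kappa\le1$, we also have
$$T_{\rm FB}\ge(1-p)w_1\sum_{k=1}^{\lceil\kappa\rceil}\frac{1-(k-1)p}{k}\ge(1-p)w_1(\ln\kappa-1).$$
For $\Gamma\le\kappa$ we have $2\ln\Gamma+16\le2(\ln\kappa-1)+18$. The first term of (27) is therefore at most $(6+2+18)T_{\rm FB}=26\,T_{\rm FB}$. ∎
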